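# Horizon-Free Approximation Guarantees for Robust Vehicle Repositioning with Known Demand Means and Variances

Claude

*Autonomous unpublished manuscript*

**Problem definition:** We study the multi-period distributionally robust fleet repositioning problem of He, Hu and Zhang (2020) with $N$ regions and $T$ periods. We ask whether an efficiently computable policy can come within a provable factor of the best fully adaptive policy.

**Academic/Practical relevance:** The enhanced linear decision rule (ELDR) proposed for this problem is known to be optimal for one period, under a condition on demand correlation. To our knowledge, no horizon-independent guarantee was known for any tractable policy.

**Methodology:** We bound the cost of a policy by a convex program. We then round its multipliers into one joint demand distribution under which every policy is costly.

**Results:** Let $\kappa$ be the largest repositioning cost divided by the smallest repositioning cost or lost sales penalty. When only means, variance bounds and lower bounds of demand are known, a reposition up-to policy is within a factor $6\kappa$ of optimal, for all $N$, $T$ and fleet sizes. If repositioning costs also form a time-invariant metric and each penalty covers the average cost of returning the vehicle, a second policy achieves the factor $O(\log N\log^3(2\kappa))$. Conversely, the optimal value is NP-hard to approximate within $N^{1-\epsilon}$ once upper bounds on demand or partial cross moments are imposed, and within $N^{1/2-\epsilon}$ if $\kappa$ is unrestricted.

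**Managerial implications:** When moves have comparable costs and only marginal means and variances are trusted, a fixed table of minimum stock levels is optimal up to a constant factor in the worst case. The operator needs no forecast updates and no record of lost demand.

*Key words:* fleet repositioning; distributionally robust optimization; base-stock policy; approximation algorithm.

---

## 1. Introduction

One-way vehicle sharing lets customers decide where the fleet ends up. A busy morning in one district empties its streets and fills those of another, and the operator must either drive vehicles back or lose later trips. Each decision affects every region for the rest of the horizon. Historical data usually reveal the mean and variance of each demand, but little about how all demands move together.

He et al. (2020) model this situation as a multi-period distributionally robust optimization (DRO) problem. They prove that a two-threshold policy is optimal for two regions with temporally independent demands. They also prove that their ELDR is exact for one period when demands are not too negatively correlated. For many regions and many periods, their evidence is numerical.

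In this paper, we give guarantees for that general case. Section 3 sets up the model and a lower bound on the cost of every adaptive policy. Section 4 presents two policies, both computable in polynomial time, for known means, variance bounds and lower bounds of demand. The first raises each region to a precomputed level and is within a factor $6\kappa$ of optimal. The second accounts for distances. Under metric costs and the cost condition of He et al. (2020), it is within a factor $O(\log N\log^3(2\kappa))$, or $O(\log^3(2\kappa))$ in the plane. None of these factors depends on the horizon, the fleet size, the trip pattern or the demand moments.

The first guarantee extends to bounded demand if the benchmark faces supports twice as wide. Both extend to partial cross moments at the price of an explicit factor. Section 5 shows that such qualifications cannot be removed by any polynomial-time method that certifies its cost, unless P = NP.

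## 2. Literature Review

Most analyses of multi-region repositioning assume a known or fixed demand distribution. Benjaafar et al. (2022) characterize the optimal policy by a no-repositioning region. Akturk et al. (2024) obtain approximate optimality in large systems through a mean-field approximation. Jiang et al. (2025) show that base-stock policies are asymptotically optimal under i.i.d. demand as the network or the lost sales penalty grows. Banerjee et al. (2022) and Elmachtoub and Shi (2026) bound the performance of static policies in queueing models, and DeValve and Myles (2025) do so for base-stock policies in inventory networks with backlogging. Our guarantees hold over finite horizons with time-varying data and unknown dependence across regions and periods.

The closest robust result is due to Foussoul and Goyal (2024), who build on Scarf (1958) and Govindarajan et al. (2021). They study one inventory placement followed by fulfillment, with uncorrelated demands and bounded coefficients of variation. They obtain a polylogarithmic factor on general metrics, and a constant factor on uniform metrics when demand arrives at once. Our results have a similar form, but neither set implies the other. In our model a served customer supplies a vehicle elsewhere, so both high and low demand cause shortages, and the fleet is repositioned in every period.

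Exactness results for decision rules rely on special structure. Examples are a single recourse variable (Bertsimas et al. 2019), supermodularity (Iancu et al. 2013) and decomposable action and ambiguity sets (Murthy and Padmanabhan 2026).

Several of our tools are standard. Lemma 1 is a weak duality bound in the spirit of Brown et al. (2010). Coupling each demand with its own price is the usual device in DRO with marginals (see Chen et al. 2022, who also prove NP-hardness of exact computation). We also use comonotone comparison (Dhaene et al. 2002) and padded partitions (Bartal 1996). Our contribution is the two convex programs and the rounding of their multipliers with a loss that does not grow with $T$.

## 3. Robust Fleet Repositioning Problem

We use the model of He et al. (2020) and write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. There are $N\ge2$ regions and a divisible fleet of size $C$, initially distributed as $\mathbf x_1\ge0$.

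In period $t\in[T]$ the firm moves $r_{ijt}\ge0$ vehicles from $i$ to $j\ne i$ at unit cost $s_{ijt}>0$, subject to $\sum_jr_{ijt}\le x_{it}$. This gives the stock vector $\mathbf y_t$. Demand $d_{it}$ then arrives, $w_{it}=d_{it}\wedge y_{it}$ trips are served, and each lost trip costs $\bar p_{it}>0$. A fraction $\alpha_{ijt}$ of the served trips ends in $j$, so
$$x_{j,t+1}=y_{jt}-w_{jt}+\sum_i\alpha_{ijt}w_{it}.$$
Let $\beta_{it}=1-\alpha_{iit}$. Given $\bar p_{iT}$, destinations in the last period do not affect the cost, and we set $\alpha_{iiT}=1$. The *cost ratio* is
$$\kappa=\frac{\max s_{ijt}}{\min s_{ijt}\wedge\min\bar p_{it}}.$$
Large penalties do not increase $\kappa$. In the two-region experiments of He et al. (2020), $\kappa\approx1.2$.

### 3.1. Ambiguity Sets

Let $\mathbb F_{it}$ be the set of distributions on $[\underline d_{it},\bar d_{it}]$ with mean $\mu_{it}$ and variance at most $\sigma_{it}^2$, where $0\le\underline d_{it}\le\mu_{it}\le\bar d_{it}\le\infty$. Let $\mathbb M$ be the set of joint distributions with marginals in these sets. The ambiguity set $\mathbb F$ of He et al. (2020) adds the partial cross moment constraints
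$$\mathbb E\Big(\sum_{l=k}^t\sum_i(d_{il}-\mu_{il})\Big)^2\le\gamma_{kt}^2,\qquad k\le t.$$
A superscript $(2)$ means that each support is widened to $[\underline d_{it},\,\underline d_{it}+2(\bar d_{it}-\underline d_{it})]$. This changes nothing when $\bar d_{it}=\infty$.

For an ambiguity set $\mathbb A$, let $Z^*(\mathbb A)$ be the infimum over policies of the worst-case expected total cost over $\mathbb A$. Policies may be randomized and may depend on all past demands.

### 3.2. A Lower Bound for All Policies

Consider finitely supported random variables $\Pi_{it}$, the price of a vehicle, and $V_{it}$, the price of a unit of demand. Set $\Pi_{i,T+1}=0$ and
$$X_{it}=\Pi_{i,t+1}-\sum_j\alpha_{ijt}\Pi_{j,t+1}.$$
We call $(\Pi,V)$ a *price system with factor $K$* if, for some $\sigma$-field $\mathcal G$, the array $\Pi$ is $\mathcal G$-measurable, the $V_{it}$ are independent given $\mathcal G$, and
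$$\Pi_{jt}-\Pi_{it}\le Ks_{ijt},\qquad X_{it}\le V_{it}\le K\bar p_{it},\qquad \mathbb E[V_{it}-X_{it}\mid\mathcal G]\le\Pi_{it}-\Pi_{i,t+1}.\tag{1}$$
Let $\Psi_{it}(V)$ be the maximum of $\mathbb E[V\,d(V)]$ over functions $d$ such that the law of $d(V)$ lies in $\mathbb F_{it}$.

**Lemma 1.** *Every price system with factor $K$ satisfies*
$$K\,Z^*(\mathbb M)\ge\sum_{i,t}\Psi_{it}(V_{it})-\sum_i\mathbb E[\Pi_{i1}]\,x_{i1}.$$

*Proof:* See Appendix A.1.

Our convex programs decompose into one subproblem for each demand. To compare a subproblem with $\Psi_{it}$, fix $(i,t)$ and define, for $\eta\in\mathbb R$ and $\xi>0$,
$$\varphi(v)=\sup_{\underline d\le d\le\bar d}\big\{vd-\eta(d-\mu)-\xi\big((d-\mu)^2-\sigma^2\big)\big\}.\tag{2}$$

**Lemma 2.** *Let $\Omega$ be finite and let*
$$J=\inf_{\mathbf u}\Big\{\bar{\mathbf m}'\mathbf u+\sup_{\mathbb F_{it}}\mathbb E\max_{\omega\in\Omega}\big(\nu(\omega)d-\mathbf m(\omega)'\mathbf u\big)\Big\},$$
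*where each coordinate of $\mathbf u$ is either free or nonnegative. Call a distribution on $\Omega$* balanced *if $\mathbb E\mathbf m=\bar{\mathbf m}$ in the free coordinates and $\mathbb E\mathbf m\le\bar{\mathbf m}$ in the others. If $\mathbb E\varphi(\nu)\le\mathbb E\varphi^{(2)}(V)$ for every balanced distribution and all $\eta,\xi$, then $J\le\Psi^{(2)}_{it}(V)$.*

*Proof:* See Appendix A.2.

## 4. Policies with Horizon-Free Guarantees

### 4.1. Reposition Up-To Policy

An *up-to policy* is given by deterministic levels $b_{it}\ge0$ with $\sum_ib_{it}\le C$. In period $t$, every region below its level is raised exactly to it. The vehicles come from any regions above their levels, and no region is taken below its level. For $N=2$, this is the up-to and down-to policy of He et al. (2020) with thresholds $b_{1t}$ and $C-b_{2t}$.

Choose cost units so that $\max s_{ijt}=1$, and let $p_{it}=\max(\bar p_{it},1)$. We plan for at most $c_{it}$ trips from $i$, and we let destination $j$ count on at least $\alpha_{ijt}g_{ijt}$ of them. Lost sales and deviations from this plan are charged through
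$$F_{it}(d)=p_{it}(d-b_{it})^++\beta_{it}(d\wedge b_{it}-c_{it})^++\sum_{j\ne i}\alpha_{ijt}(g_{ijt}-d\wedge b_{it})^+.$$
The levels solve the convex program
$$\begin{aligned}Z^{\rm U}=\min_{\mathbf b,\mathbf c,\mathbf g}\ &\sum_i(b_{i1}-x_{i1})^++\sum_{t<T}\sum_j\Big(b_{j,t+1}-b_{jt}+\beta_{jt}c_{jt}-\sum_{i\ne j}\alpha_{ijt}g_{ijt}\Big)^++\sum_{i,t}\sup_{\mathbb F_{it}}\mathbb EF_{it}(d)\\ \text{s.t. }&\mathbf b\ge0,\qquad\sum_ib_{it}\le C,\quad t\in[T].\end{aligned}\tag{3}$$

**Theorem 1.** *The up-to policy obtained from (3) has worst-case expected cost at most $Z^{\rm U}$ over $\mathbb M$, and*
$$Z^{\rm U}\le6\kappa\,Z^*(\mathbb M^{(2)}).$$
*In particular, if all $\bar d_{it}=\infty$, the policy is within a factor $6\kappa$ of optimal.*

*Proof:* See Appendix A.3.

The dual of (3) treats each demand separately. It may assume that vehicles are expensive at the origin exactly when they are cheap at the destinations, which cannot hold for all demands at once. We obtain consistent prices by selecting each region with probability $1/3$. The first unit of its price is tripled if it is selected and removed otherwise. Under a variance constraint, rarer and larger prices allow larger demand surges, and this gain pays for the lost alignment. One selection serves the whole horizon, so the loss does not accumulate.

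### 4.2. Reserve Policy for Metric Costs

We now make the following assumption. Its inequality is the condition in Lemma 1 of He et al. (2020).

**Assumption 1.** *The costs $s_{ijt}=s_{ij}$ form a metric, $\bar p_{it}\ge\ell_{it}:=\sum_{j\ne i}\alpha_{ijt}s_{ij}$, and $\bar d_{it}=\infty$ for all $i,t$.*

Choose units so that $\min s_{ij}\wedge\min\bar p_{it}=1$ and $\max s_{ij}=\kappa$. Let $P_{it}=\bar p_{it}+\ell_{it}$.

We plan for $f_{ijt}$ trips from $i$ to $j$. A deviation from the plan leaves a vacancy at one end of the trip and a spare vehicle at the other. The firm can undo it at unit cost $s_{ij}$. It can also carry the vacancy through idle stock along a prearranged route.

For each $t<T$, each pair $i\ne j$ and each budget $h\in\{0,1,2,4,\dots\}$ with $h<s_{ij}$, we create two *lots*:

- An *excess lot* $e$ covers trips beyond the plan. Its vacancy is at $e^-=i$ and its spare is at $e^+=j$.
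- A *shortfall lot* $e$ covers planned trips that do not occur. It has $e^-=j$ and $e^+=i$.

Write $t_e=t$, $h_e=h$ and $s_e=s_{ij}$. The size $z_e$ is a decision variable. Let $\Phi_{ijt}(x)$ be the least cost of covering $|x|$ by excess lots if $x\ge0$, and by shortfall lots otherwise. Lot $e$ covers up to $z_e$ units at unit cost $h_e$, and uncovered units cost $s_{ij}$.

We enlarge the metric to a point set $\mathcal X$ by attaching two kinds of leaves:

- A leaf $o_{it}$, at distance $P_{it}$ from $i$, lets a vacancy use the stock $b_{it}$ held for customers.
- A leaf $o_e$, at distance $2s_e$ from $e^+$, lets a vacancy use the spares of lot $e$. If the deviation of $e$ did not occur, the firm creates it with empty trips, at unit cost at most $s_e+h_e$.

Let $\mathbf 1_x$ be the unit vector at $x\in\mathcal X$, and let $\|\cdot\|$ be the minimum transportation cost of a vector on $\mathcal X$ whose entries sum to zero. Planned moves $\bar{\mathbf r}_\tau$, each summing to zero, give the planned stock
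$$\bar{\mathbf y}_\tau=\mathbf x_1+\sum_{t\le\tau}\bar{\mathbf r}_t+\sum_{t<\tau}\sum_{i\ne j}f_{ijt}(\mathbf 1_j-\mathbf 1_i).$$
The route of lot $e$ consists of vectors $\mathbf v^e_\tau\ge0$ of total mass $z_e$, for $t_e\le\tau\le T$, with $\mathbf v^e_{t_e}=z_e\mathbf 1_{e^-}$. Omitting the $\Phi$ terms for $t=T$, we solve
$$\begin{aligned}Z^{\rm R}=\min_{\bar{\mathbf r},\mathbf f,\ \mathbf b,\mathbf z,\mathbf v\ge0}\ &\sum_\tau\|\bar{\mathbf r}_\tau\|+\sum_{i,t}\sup_{\mathbb F_{it}}\mathbb E\Big[P_{it}(d-b_{it})^++\sum_{j\ne i}\Phi_{ijt}(\alpha_{ijt}d-f_{ijt})\Big]\\ \text{s.t. }&\sum_{\tau>t_e}\|\mathbf v^e_\tau-\mathbf v^e_{\tau-1}\|\le h_ez_e\quad\text{for every lot }e,\\ &\bar{\mathbf y}_\tau+\sum_ib_{i\tau}(\mathbf 1_{o_{i\tau}}-\mathbf 1_i)+\sum_{e:\,t_e<\tau}(z_e\mathbf 1_{o_e}-\mathbf v^e_\tau)\ge0,\quad\tau\in[T].\end{aligned}\tag{4}$$
We call the last line the capacity constraint.

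The *reserve policy* tracks the active fraction $\chi^e_\tau\in[0,1]$ of each lot of positive size. After period $t$, it covers each deviation $\alpha_{ijt}w_{it}-f_{ijt}$ as in the definition of $\Phi_{ijt}$, and $\chi^e_{t_e}$ is the fraction of lot $e$ used. At the start of period $\tau$, it takes the least fractions $\chi^e_\tau\ge\chi^e_{\tau-1}$ for which
$$\mathbf Y_\tau=\bar{\mathbf y}_\tau+\sum_{e:\,t_e<\tau}\chi^e_\tau\,(z_e\mathbf 1_{o_e}-\mathbf v^e_\tau)$$
is nonnegative at every leaf $o_e$. It then repositions at minimum cost to $\mathbf y_\tau=\mathcal C\mathbf Y_\tau$, where $\mathcal C$ moves the entry of each leaf to its region.

**Theorem 2.** *Under Assumption 1, the reserve policy is feasible and has worst-case expected cost at most $Z^{\rm R}$ over $\mathbb M$. Moreover,*
$$Z^{\rm R}\le O\big(\log N\,\log^3(2\kappa)\big)\,Z^*(\mathbb M).$$
*For Euclidean or Manhattan distances in the plane, the factor is $O(\log^3(2\kappa))$. The implied constants are absolute.*

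*Proof:* See Appendix A.4.

The constants in this proof are large, and we have not tried to reduce them.

### 4.3. Partial Cross Moments and Computation

Let $\theta$ be the largest number in $[0,1]$ such that $\gamma_{kt}\ge\theta\sum_{l=k}^t\sum_i\sigma_{il}$ for all $k\le t$.

**Corollary 1.** *If $\theta>0$, Theorems 1 and 2 hold with $\mathbb F$ in place of $\mathbb M$ and with their factors multiplied by $\theta^{-2}$.*

*Proof:* See Appendix A.5.

If the moments come from demands whose pairwise correlations are all at least $\varrho>0$, then $\theta^2\ge\varrho$. For uncorrelated demands, $\theta^2$ can be as small as $1/(NT)$, and the bound is then no longer horizon-free.

**Proposition 1.** *For rational data, feasible solutions of (3) and (4) within $\epsilon$ of optimal can be computed in time polynomial in the input size and $\log(1/\epsilon)$. The resulting policies have worst-case expected costs at most $Z^{\rm U}+\epsilon$ and $Z^{\rm R}+\epsilon$.*

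*Proof:* See Appendix A.5.

## 5. Limits of Approximation

The guarantees above involve a wider support, the parameter $\theta$ and the ratio $\kappa$. The next result shows that none of the three can be dropped.

**Theorem 3.** *Fix $\epsilon>0$. The following problems are NP-hard, even for metric costs with $\bar p_{it}\ge\ell_{it}$.*

*(a) Approximating $Z^*(\mathbb M)$ within $N^{1-\epsilon}$ when $T=2$, $\kappa=1$ and supports are bounded.*

*(b) Approximating $Z^*(\mathbb F)$ within $N^{1-\epsilon}$ when $\kappa=1$ and all $\bar d_{it}=\infty$.*

*(c) Approximating $Z^*(\mathbb M)$ within $N^{1/2-\epsilon}$, or within $(\log_2 2\kappa)^{1/2-\epsilon}$, when $T=2$ and all $\bar d_{it}=\infty$.*

*Proof:* See Appendix A.6.

Unless P = NP, no polynomial-time estimate of the optimal cost can carry such guarantees. This includes the ELDR objective, so its single-period exactness has no counterpart for two periods. Part (c) also shows that the dependence on $\kappa$ in Theorem 2 is correct up to the exponent of the logarithm. The theorem concerns the optimal value. It does not rule out good policies whose cost cannot be certified.

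## 6. Conclusion

With known means, variance bounds and lower bounds of demand, robust repositioning can be approximated within factors that do not depend on the horizon. A fixed table of up-to levels achieves $6\kappa$. Under Assumption 1, prearranged reserves achieve a factor polylogarithmic in $N$ and $\kappa$. Upper bounds on demand or partial cross moments make the optimal value hard to approximate. The best constants remain open, as does the numerical performance of the two policies relative to ELDR.

## References

Akturk, D., O. Candogan, V. Gupta. 2024. Managing resources for shared micromobility: Approximate optimality in large-scale systems. SSRN 4155841.

Banerjee, S., D. Freund, T. Lykouris. 2022. Pricing and optimization in shared vehicle systems: An approximation framework. *Operations Research* **70**(3).

Bartal, Y. 1996. Probabilistic approximation of metric spaces and its algorithmic applications. *Proceedings of FOCS*.

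Benjaafar, S., D. Jiang, X. Li, X. Li. 2022. Dynamic inventory repositioning in on-demand rental networks. *Management Science* **68**(11).

Bertsimas, D., M. Sim, M. Zhang. 2019. Adaptive distributionally robust optimization. *Management Science* **65**(2).

Brown, D. B., J. E. Smith, P. Sun. 2010. Information relaxations and duality in stochastic dynamic programs. *Operations Research* **58**(4).

Chen, L., W. Ma, K. Natarajan, D. Simchi-Levi, Z. Yan. 2022. Distributionally robust linear and discrete optimization with marginals. *Operations Research* **70**(3).

DeValve, L., J. Myles. 2025. Approximation algorithms for dynamic inventory management on networks. *Management Science* **71**(7).

Dhaene, J., M. Denuit, M. J. Goovaerts, R. Kaas, D. Vyncke. 2002. The concept of comonotonicity in actuarial science and finance: Theory. *Insurance: Mathematics and Economics* **31**(1).

Elmachtoub, A. N., J. Shi. 2026. Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089.

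Foussoul, A., V. Goyal. 2024. Distributionally robust newsvendor on a metric. arXiv:2410.12134.

Govindarajan, A., A. Sinha, J. Uichanco. 2021. Distribution-free inventory risk pooling in a multilocation newsvendor. *Management Science* **67**(4).

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Håstad, J. 1999. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica* **182**.

He, L., Z. Hu, M. Zhang. 2020. Robust repositioning for vehicle sharing. *Manufacturing & Service Operations Management* **22**(2).

Iancu, D. A., M. Sharma, M. Sviridenko. 2013. Supermodularity and affine policies in dynamic robust optimization. *Operations Research* **61**(4).

Jiang, H., C. Sun, Z.-J. M. Shen. 2025. Spatial supply repositioning with censored demand data. arXiv:2501.19208.

Murthy, K., D. Padmanabhan. 2026. Optimality of affine policies in distributionally robust constrained linear control. arXiv:2612.05120.

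Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Scarf, H. 1958. A min-max solution of an inventory problem. *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

Zuckerman, D. 2007. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* **3**.

---

## Appendix A: Proofs

We use four known facts.

**(F1)** A finite convex function that is bounded below on a nonempty polyhedron admits Lagrange multipliers with no duality gap (Rockafellar 1970, Theorem 28.2).

**(F2)** Write $A\preceq B$ if $\mathbb E(A-x)^+\le\mathbb E(B-x)^+$ for all $x$. For nonnegative variables it suffices to check $x\ge0$. Then $\mathbb Ef(A)\le\mathbb Ef(B)$ for every nondecreasing convex $f$, and for every convex $f$ if the means agree. If $A_j\preceq B_j$, $\alpha_j\ge0$, and the $B_j$ are nondecreasing functions of one random variable, then $\sum_j\alpha_jA_j\preceq\sum_j\alpha_jB_j$ (see Dhaene et al. 2002).

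**(F3)** Every $N$-point metric has a number $\Lambda=O(\log N)$ with the following property. For each $R>0$ there is a random partition into clusters of diameter less than $R$ in which each point is *padded* with probability at least $1/2$. A point is padded if its cluster contains all points within distance $R/\Lambda$ of it (Bartal 1996). In the plane, a randomly shifted grid gives $\Lambda=O(1)$.

**(F4)** For every $\epsilon\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\epsilon}$ from those with independence number at most $n^\epsilon$ (Håstad 1999, Zuckerman 2007).

### A.1. Proof of Lemma 1

Let $d_{it}$ be the function of $V_{it}$ that attains $\Psi_{it}(V_{it})$. The joint law of these demands lies in $\mathbb M$. Fix any policy.

By (1), $K$ times the cost of period $t$ is at least
$$\sum_i\Pi_{it}(y_{it}-x_{it})+\sum_iV_{it}(d_{it}-w_{it}).$$
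The dynamics give $\sum_i\Pi_{i,t+1}x_{i,t+1}=\sum_i(\Pi_{i,t+1}y_{it}-X_{it}w_{it})$. Summing over $t$, we find that $K$ times the total cost is at least
$$\sum_{i,t}V_{it}d_{it}-\sum_i\Pi_{i1}x_{i1}+\sum_{i,t}\big[(\Pi_{it}-\Pi_{i,t+1})y_{it}-(V_{it}-X_{it})w_{it}\big].$$
We have $V_{it}\ge X_{it}$ and $w_{it}\le y_{it}$. Given $\mathcal G$, the stock $y_{it}\ge0$ is independent of $V_{it}$. By (1), each bracket therefore has nonnegative expectation. □

### A.2. Proof of Lemma 2

Fix $\eta$ and $\xi$. The penalty subtracted in (2) has nonpositive expectation under every law in $\mathbb F_{it}$. Hence
$$J\le\inf_{\mathbf u}\Big\{\bar{\mathbf m}'\mathbf u+\max_\omega\big(\varphi(\nu(\omega))-\mathbf m(\omega)'\mathbf u\big)\Big\}.$$
By linear programming duality, the right side is the maximum of $\mathbb E\varphi(\nu)$ over balanced distributions. Thus $J\le\inf_{\eta,\xi}\mathbb E\varphi^{(2)}(V)$.

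This infimum is the Lagrangian dual of the finite-dimensional convex program that defines $\Psi^{(2)}_{it}(V)$. If $\sigma>0$, then $d\equiv\mu$ satisfies the only nonlinear constraint strictly, so there is no duality gap. Excluding $\xi=0$ is harmless, because replacing it by $\xi>0$ adds at most $\xi\sigma^2$. If $\sigma=0$, take $\eta=0$ and let $\xi\to\infty$ in the bound $\varphi^{(2)}(v)\le\mu v+v^2/(4\xi)$. □

### A.3. Proof of Theorem 1

Replace every $s_{ijt}$ by $1$ and every $\bar p_{it}$ by $p_{it}$. This multiplies the cost of each policy on each demand path by a factor in $[1,\kappa]$. It suffices to prove the theorem for these costs with factor $6$.

When $(i,t)$ is fixed, we drop these indices and take sums over $j\ne i$. Since $p\ge1\ge\beta$,
$$F(d)=\max_{\lambda,A,\mathbf B}\Big\{\nu d-\lambda b-\beta Ac+\sum_j\alpha_jB_jg_j\Big\},\qquad\nu=\lambda+\beta A-W,\quad W=\sum_j\alpha_jB_j,\tag{5}$$
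where $A,B_j\in[0,1]$, $\lambda\ge0$ and $\nu\le p$. Indeed, maximizing over $\lambda$ first gives $pd-(p-\beta A+W)(d\wedge b)-\beta Ac+\sum_j\alpha_jB_jg_j$. In particular, (3) is convex.

**Step 1: Cost of the policy.** Take any feasible solution of (3). The policy is feasible because $\sum_ib_{it}\le C$, and it ensures $y_{it}\ge b_{it}$. Lost sales are thus at most $(d_{it}-b_{it})^+$. Since $y-\beta(d\wedge y)$ is nondecreasing in $y$,
$$x_{j,t+1}\ge b_{jt}-\beta_{jt}(d_{jt}\wedge b_{jt})+\sum_{i\ne j}\alpha_{ijt}(d_{it}\wedge b_{it}).$$
The number $(b_{j,t+1}-x_{j,t+1})^+$ of vehicles moved into $j$ is therefore at most the corresponding positive part in (3), plus
$$\beta_{jt}(d_{jt}\wedge b_{jt}-c_{jt})^++\sum_{i\ne j}\alpha_{ijt}(g_{ijt}-d_{it}\wedge b_{it})^+.$$
Summing and taking expectations bounds the cost by the objective of (3).

**Step 2: Multipliers.** By (F1), there are multipliers $a_{it}\in[0,1]$ for the positive parts in (3) and $\zeta_t\ge0$ for the fleet constraints. Here $a_{it}$ belongs to the term for moves into $i$ in period $t$, and $a_{i,T+1}=0$. Put
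$$\bar\pi_{it}=a_{it}+\sum_{\tau\ge t}\zeta_\tau,\qquad\delta_{it}=\bar\pi_{it}-\bar\pi_{i,t+1}.$$
Then
$$Z^{\rm U}=\sum_{i,t}J_{it}-\sum_i\bar\pi_{i1}x_{i1},\tag{6}$$
where, writing $a_j$ for $a_{j,t+1}$,
$$J_{it}=\inf_{b\ge0,\,c,\,\mathbf g}\Big\{\delta b+\beta a_ic-\sum_j\alpha_ja_jg_j+\sup\mathbb EF(d)\Big\}.$$
We have $\delta\ge0$, because $F$ is nonincreasing in $b$ and $J_{it}$ is finite.

By (5), $J_{it}$ has the form in Lemma 2, with $\Omega$ the vertex set of the polytope in (5). Terms with zero weight can be omitted. A balanced distribution then satisfies $\mathbb EA=a_i$, $\mathbb EB_j=a_j$ and $\mathbb E\lambda\le\delta$. Since also $\mathbb E\nu\le p$,
$$\mathbb E\lambda\le\bar\lambda:=\delta\wedge\Big(p-\beta a_i+\sum_j\alpha_ja_j\Big),\qquad\text{where }\bar\lambda\ge0.$$

**Step 3: A price system with factor 6.** Let $U$ be uniform on $[0,1)$ and let $S_1,\dots,S_N$ be Bernoulli$(1/3)$, all independent. They generate $\mathcal G$. Define
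$$Q_{it}=\lfloor\bar\pi_{it}+U\rfloor,\qquad\Pi_{it}=Q_{it}+(3S_i-1)\,1\{Q_{it}\ge1\}.$$
Then $\mathbb E\Pi=\bar\pi$, $\Pi_{i,T+1}=0$, and $\Pi_{it}$ is nonincreasing in $t$. Since $|\bar\pi_{it}-\bar\pi_{jt}|\le1$, we have $|Q_{it}-Q_{jt}|\le1$ and $|\Pi_{it}-\Pi_{jt}|\le4$. Hence $|X|\le4\beta\le4p$.

Let $q=\bar\lambda/\delta$, with $q=0$ if $\delta=0$. Put $D=q(\Pi_{it}-\Pi_{i,t+1})$, so that $\mathbb ED=\bar\lambda$. The variable
$$X+D=q\Pi_{it}+(\beta-q)\Pi_{i,t+1}-\sum_j\alpha_j\Pi_{j,t+1}$$
has mean at most $p$. Its coefficients sum to zero, and the positive ones sum to $\max(q,\beta)\le1$. All entries of $\Pi-\bar\pi$ lie in $[U-2,U+2]$. Therefore $X+D\le p+4\le6p$.

Given $\mathcal G$, independently for each $(i,t)$, set $V=6p$ with probability $D/(6p-X)$ and $V=X$ otherwise. Then (1) holds with $K=6$.

**Step 4: Comparison.** The function $\varphi$ in (2) is convex and nondecreasing. Its derivative is $\varphi'(v)=\underline d+u(v)\wedge(\bar d-\underline d)$, where
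$$u(v)=\Big(\mu-\underline d+\frac{v-\eta}{2\xi}\Big)^+.$$
Write $\psi=\varphi^{(2)}$. Then $\psi\ge\varphi$ and $\psi'(v)=\underline d+u(v)\wedge2(\bar d-\underline d)\ge\varphi'(v)$. Since $u$ is convex and truncation is subadditive on nonnegative numbers,
$$\psi'(v-x)+\psi'(v+x)\ge2\varphi'(v)\quad\text{for all }v,x.$$
Integrating over $v\in[0,\beta]$ with $x=\beta$, and over $x\in[0,5p]$ with $v=p$, gives
$$\psi(2\beta)-\psi(-\beta)\ge3\big(\varphi(\beta)-\varphi(0)\big),\qquad\frac{\psi(6p)-\psi(-4p)}{10p}\ge\varphi'(p).\tag{7}$$

For every region $j$, let $B_j^\circ=Q_{j,t+1}-\lfloor\sum_{\tau>t}\zeta_\tau+U\rfloor$. These are indicators of nested events with probabilities $a_j$. Put $W^\circ=\sum_j\alpha_jB^\circ_j\in[0,\beta]$.

Consider a balanced distribution. Since $\nu\le p$ and $W\ge0$, convexity gives
$$\varphi(\nu)\le\varphi(-W)+A\big(\varphi(\beta)-\varphi(0)\big)+\lambda\varphi'(p).$$
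By (F2), $W\preceq W^\circ$, and their means agree. Therefore
$$\mathbb E\varphi(\nu)\le\mathbb E\varphi(-W^\circ)+a_i\big(\varphi(\beta)-\varphi(0)\big)+\bar\lambda\varphi'(p).\tag{8}$$

For the price system, $X\ge-4p$ and (7) give
$$\mathbb E\psi(V)=\mathbb E\psi(X)+\mathbb E\Big[D\,\frac{\psi(6p)-\psi(X)}{6p-X}\Big]\ge\mathbb E\psi(X)+\bar\lambda\varphi'(p).$$
Next,
$$\mathbb E[X\mid U,S_i]=\beta B_i^\circ+\beta(3S_i-1)\,1\{Q_{i,t+1}\ge1\}-W^\circ.$$
If $B_i^\circ=1$, then $Q_{i,t+1}\ge1$ and this equals $3\beta S_i-W^\circ$. If $B_i^\circ=0$, its average over $S_i$ is $-W^\circ$. By Jensen's inequality, $W^\circ\le\beta$ and (7),
$$\begin{aligned}\mathbb E\psi(X)&\ge\mathbb E\psi(-W^\circ)+\tfrac13\mathbb E\big[B_i^\circ\big(\psi(3\beta-W^\circ)-\psi(-W^\circ)\big)\big]\\&\ge\mathbb E\varphi(-W^\circ)+a_i\big(\varphi(\beta)-\varphi(0)\big).\end{aligned}$$
With (8), this shows $\mathbb E\varphi(\nu)\le\mathbb E\psi(V)$. Lemma 2 gives $J_{it}\le\Psi^{(2)}_{it}(V_{it})$. Now (6) and Lemma 1, applied to $\mathbb M^{(2)}$, complete the proof. □

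### A.4. Proof of Theorem 2

We write $s(x,x')$ for distance in $\mathcal X$ and $s_o$ for the length of the edge at leaf $o$. Distinct points are at distance at least $1$. Every vector $\mathbf u$ that sums to zero satisfies
$$\|\mathbf u\|=\|\mathcal C\mathbf u\|+\sum_os_o|u(o)|.\tag{9}$$

**Step 1: Feasibility and cost of the policy.** Take any feasible solution of (4). By the capacity constraint, setting all fractions to $1$ makes $\mathbf Y_\tau$ nonnegative at every $o_e$. The admissible fractions form a polytope closed under componentwise minima. A least element therefore exists and can be found by linear programming.

The capacity constraint also gives $Y_\tau(i)\ge b_{i\tau}$, $Y_\tau(o_{i\tau})\ge-b_{i\tau}$, and $Y_\tau(o_{it})\ge0$ for $t\ne\tau$. Hence
$$y_{i\tau}\ge b_{i\tau}+Y_\tau(o_{i\tau})\ge0.$$
The entries of $\mathbf y_\tau$ sum to $C$, so the policy is feasible.

For each leaf $o$, let $E(o)=\max_\tau|\bar y_\tau(o)|+\sum_e\chi^e_T\max_\tau v^e_\tau(o)$. A fraction $\chi^e_\tau$ exceeds $\chi^e_{\tau-1}$ only if $Y_\tau(o_e)=0$. Together with the last display, this gives
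$$(\chi^e_T-\chi^e_{t_e})z_e\le E(o_e),\qquad d_{it}-w_{it}\le(d_{it}-b_{it})^++E(o_{it}).\tag{10}$$

The move $\mathbf y_\tau-\mathbf x_\tau$ is the sum of $\mathcal C\bar{\mathbf r}_\tau$, the reversal of the uncovered deviations of period $\tau-1$, and one term
$$\mathcal C\big[\chi^e_\tau(z_e\mathbf 1_{o_e}-\mathbf v^e_\tau)-\chi^e_{\tau-1}(z_e\mathbf 1_{o_e}-\mathbf v^e_{\tau-1})\big]$$
for each lot with $t_e<\tau$. Let $l^e_\tau=\sum_{t_e<t\le\tau}\|\mathcal C(\mathbf v^e_t-\mathbf v^e_{t-1})\|$. The norm of the displayed term is at most
$$(\chi^e_\tau-\chi^e_{\tau-1})(s_ez_e+l^e_\tau)+\chi^e_{\tau-1}(l^e_\tau-l^e_{\tau-1}).$$
Over $\tau$, these bounds sum to $(\chi^e_T-\chi^e_{t_e})s_ez_e+\chi^e_Tl^e_T$.

All leaf entries of $\bar{\mathbf y}$ and $\mathbf v^e$ start at zero. By (9) and the route constraints,
$$\sum_\tau\|\mathcal C\bar{\mathbf r}_\tau\|+\sum_e\chi^e_Tl^e_T\le\sum_\tau\|\bar{\mathbf r}_\tau\|+\sum_e\chi^e_Th_ez_e-\sum_os_oE(o).$$
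The cost of the uncovered deviations plus $\sum_e\chi^e_{t_e}h_ez_e$ equals $\sum\Phi_{ijt}(\alpha_{ijt}w_{it}-f_{ijt})$. By (10), $(\chi^e_T-\chi^e_{t_e})z_e(s_e+h_e)\le2s_eE(o_e)$. The total repositioning cost is thus at most
$$\sum_\tau\|\bar{\mathbf r}_\tau\|+\sum_{i,j,t}\Phi_{ijt}(\alpha_{ijt}w_{it}-f_{ijt})-\sum_{i,t}P_{it}E(o_{it}).$$
Since $\Phi_{ijt}$ is $s_{ij}$-Lipschitz, replacing $w_{it}$ by $d_{it}$ changes this by at most $\ell_{it}(d_{it}-w_{it})$. Adding the lost sales and using (10) bounds the expected cost by the objective of (4).

**Step 2: Multipliers.** By (F1), let $\boldsymbol\delta_\tau\ge0$ be multipliers for the capacity constraint, and put $\bar\pi_\tau=\sum_{t\ge\tau}\boldsymbol\delta_t$. The Lagrangian is bounded below in $\bar{\mathbf r}_\tau$, so each $\bar\pi_\tau$ is 1-Lipschitz on $\mathcal X$.

Let $\rho_e$ be the minimum of $\sum_{\tau>t_e}\boldsymbol\delta_\tau'\mathbf v_\tau$ over unit-mass routes from $e^-$ of length at most $h_e$. Then
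$$Z^{\rm R}=\sum_{i,t}J_{it}-\sum_i\bar\pi_1(i)x_{i1}.\tag{11}$$
Here $J_{it}$ is the infimum, over $b\ge0$, $\mathbf f$ and the sizes $\mathbf z\ge0$ of the lots of $(i,t)$, of its worst-case expectation in (4) plus
$$b\big(\delta_t(i)-\delta_t(o_{it})\big)+\sum_jf_j\big(\bar\pi_{t+1}(i)-\bar\pi_{t+1}(j)\big)+\sum_ez_e\big(\rho_e-\bar\pi_{t+1}(o_e)\big).$$

Use the sign $+$ for excess lots and $-$ for shortfall lots. Linear programming duality gives
$$\Phi_{ijt}(x)=\max_{|\nu_j|\le s_{ij}}\Big\{\nu_jx-\sum_ez_e(\pm\nu_j-h_e)^+\Big\},$$
where $e$ ranges over the lots of $(i,j,t)$. The maximum is attained on a fixed finite grid. So $J_{it}$ has the form in Lemma 2, with $\nu=\lambda+\hat\nu$, $\lambda\in\{0,P_{it}\}$ and $\hat\nu=\sum_j\alpha_j\nu_j$. A balanced distribution satisfies
$$\begin{gathered}\mathbb E\lambda\le\delta_t(i)-\delta_t(o_{it}),\qquad\mathbb E\nu_j=\bar\pi_{t+1}(i)-\bar\pi_{t+1}(j),\\\mathbb E(\pm\nu_j-h_e)^+\le\rho_e-\bar\pi_{t+1}(o_e).\end{gathered}\tag{12}$$

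**Step 3: A random potential.** For $q\ge0$, define $G^q=G^q[\boldsymbol\delta]$ by $G^q_{T+1}=0$ and
$$G^q_\tau(x)=\min_{x'}\big\{q\,s(x,x')+\delta_\tau(x')+G^q_{\tau+1}(x')\big\}.$$
By induction, $G^q$ is the largest function that vanishes at $T+1$, is $q$-Lipschitz in $x$, and has decrements $G_\tau-G_{\tau+1}\le\boldsymbol\delta_\tau$. It is nonincreasing in $\tau$ and nondecreasing in $q$, and $G^q=\bar\pi$ for $q\ge1$. Dualizing the length constraint in the definition of $\rho_e$ gives a number $q_e\ge0$ with
$$\rho_e=G^{q_e}_{t_e+1}(e^-)-q_eh_e.$$

Choose $k_0\ge0$ so that $4^{-k_0}$ is below every positive $q_e$. Set $\Gamma^{k_0+1}=0$. For $k=k_0,\dots,0$, let $\boldsymbol\delta^k$ be $\boldsymbol\delta$ minus the decrements of $\Gamma^{k+1}$, and put
$$\Theta^k=G^{2\cdot4^{-k}}[\boldsymbol\delta^k],\qquad\Gamma^k=\Gamma^{k+1}+\Theta^k.$$
Inductively $\boldsymbol\delta^k\ge0$, and $\Gamma^{k+1}$ is $\frac23 4^{-k}$-Lipschitz. Thus $G^{4^{-k}}-\Gamma^{k+1}$ is $2\cdot4^{-k}$-Lipschitz and has decrements at most $\boldsymbol\delta^k$. Maximality of $\Theta^k$ gives $\Gamma^k\ge G^{4^{-k}}$. The decrements of $\Gamma^0$ are at most $\boldsymbol\delta$, so $\Gamma^0=\bar\pi$.

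Let $\pi=16\cdot4^k\,\Theta^k$ with probability $4^{-k}/16$, and let $\pi=0$ with the remaining probability. Then $\pi$ is 32-Lipschitz and $\mathbb E\pi=\bar\pi$.

Suppose $q_e>0$. Choose $k$ with $4^{-k-1}<q_e\le4^{-k}$, or $k=0$ if $q_e>1$. The layers with index at least $k$ have total probability at most $q_e/3$. Hence
$$\mathbb E\big(\pi_{t_e+1}(e^-)-2h_e\big)^+\ge\Gamma^k_{t_e+1}(e^-)-\tfrac23q_eh_e\ge\rho_e.\tag{13}$$

We modify $\pi$ twice. First replace it by $\lfloor\pi+U\rfloor$, with $U$ independent and uniform on $[0,1)$. This preserves means and, by Jensen's inequality, (13). It makes $\pi$ integer-valued and 33-Lipschitz. Then replace every $\pi_\tau(x)$ by its quantile at one common uniform level. This preserves all marginal laws, the Lipschitz bound and monotonicity in $\tau$. All entries of $\pi$ are now nondecreasing functions of one random variable.

**Step 4: Bounding a balanced distribution.** Fix $(i,t)$, write $\pi_j=\pi_{t+1}(j)$, and put
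$$A_j=\pi_i\wedge99s_{ij},\quad B_j=\pi_j\wedge99s_{ij},\quad A=\sum_j\alpha_jA_j,\quad B=\sum_j\alpha_jB_j,\quad\bar X=\sum_j\alpha_j(\pi_i-\pi_j).$$
We claim that $\nu_j^+\preceq A_j$ and $(-\nu_j)^+\preceq B_j$.

Let $e$ be an excess lot of $(i,j,t)$. Since $s(i,o_e)=3s_{ij}$, we have $\pi_{t+1}(o_e)\ge(\pi_i-99s_{ij})^+$. If $q_e>0$, then (12) and (13) give
$$\mathbb E(\nu_j-h_e)^+\le\mathbb E(\pi_i-2h_e)^+-\mathbb E(\pi_i-99s_{ij})^+=\mathbb E(A_j-2h_e)^+.$$
If $q_e=0$, then $G^0$ is constant in $x$ and $\rho_e\le\bar\pi_{t+1}(o_e)$, so the left side is zero.

It follows that $\mathbb E(\nu_j-x)^+\le\mathbb E(A_j-x)^+$ for $x=0$ and for $1\le x<s_{ij}$. The inequality is trivial for $x\ge s_{ij}$. On $[0,1]$ its left side is convex, and its right side is linear because $A_j$ takes no value in $(0,1)$. This proves $\nu_j^+\preceq A_j$. The shortfall lots give the other half of the claim in the same way.

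Since $\bar d=\infty$, the function $\tilde\varphi(v)=4\xi\,[\varphi(v)-\varphi(0)-\varphi'(0)v]$ has second derivative $2\cdot1\{v>v_0\}$ for some $v_0$. It is convex and has minimum value $\tilde\varphi(0)=0$. The variable $\hat\nu$ lies between $-\sum_j\alpha_j(-\nu_j)^+$ and $\sum_j\alpha_j\nu_j^+$. By (F2),
$$\mathbb E\tilde\varphi(\hat\nu)\le\mathbb E\tilde\varphi(A)+\mathbb E\tilde\varphi(-B).$$

We have $\pi_i-\pi_j\le A_j$, so $\bar X\le A$. We also have $B_j\le2A_j-(\pi_i-\pi_j)$. This follows from $B_j\le\pi_j$ if $\pi_i\le99s_{ij}$, and from $B_j\le A_j$ otherwise. Consequently,
$$\tilde\varphi(-B)\le\tilde\varphi(\bar X-2A)\le\tfrac12\tilde\varphi(2\bar X)+\tfrac12\tilde\varphi(-4A).$$
For $v\le A$ we have $\tilde\varphi(v)\le v^2\,1\{A>v_0\}$. Hence
$$\mathbb E\tilde\varphi(\hat\nu)\le\tfrac12\mathbb E\tilde\varphi(2\bar X)+9\,\mathbb E\big[A^2\,1\{A>v_0\}\big].\tag{14}$$

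**Step 5: Vehicle prices.** Let $L=1+\lceil\log_2\kappa\rceil$ and $M=288\cdot198^2L^3$. Independently of $\pi$, draw $H$ and $R$ independently and uniformly from $\{1,2,4,\dots,2^{L-1}\}$. Draw a partition of the regions at scale $R$ from (F3), and give each cluster an independent uniform sign. For a region $j$, let $\varepsilon_j$ be the sign of its cluster and $\partial_j$ its distance to the nearest region outside the cluster, or $\infty$ if there is none. Put
$$\phi_j=1+\varepsilon_j\min\{\Lambda\partial_j,R,H\}/H.$$
Then $\phi_j\in[0,2]$, $\mathbb E[\phi_j\mid H]=1$, and $\phi$ is $(2\Lambda/H)$-Lipschitz.

With one further independent draw, common to all regions and periods, set
$$\Pi_{j\tau}=\begin{cases}4(\pi_\tau(j)-H)^+&\text{with probability }1/4,\\4M\phi_j\,(\pi_\tau(j)\wedge H)&\text{with probability }1/(4M),\\0&\text{otherwise.}\end{cases}$$
Then $\mathbb E[\Pi\mid\pi]=\pi$ on the regions. Moreover, $\Pi$ is nonincreasing in $\tau$ and is $K_1$-Lipschitz with $K_1=4M(66+2\Lambda)$. We show that
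$$\mathbb E\big[((X-2A)^+)^2\,\big|\,\pi\big]\ge9A^2.\tag{15}$$

Assume $A>0$, so that $\pi_i\ge1$. Let $H^*$ be the largest possible value of $H$ not exceeding $\pi_i$. Then $A_j\le99(H^*\wedge s_{ij})$. Put $m_R=R\sum_{j:\,s_{ij}\ge R}\alpha_j$ for $R\le H^*$, and $m_R=0$ otherwise. Then $\sum_Rm_R\ge A/198$.

Fix a scale $R\le H^*$ and consider the event on which all of the following hold:

- the second case of $\Pi$ is used, $H=H^*$, and this scale is drawn;
- region $i$ is padded and its cluster has a positive sign;
- at least half of the $\alpha$-weight of $\{j:s_{ij}\ge R\}$ lies in negative clusters.

The regions in the last item lie outside the cluster of $i$. By symmetry of the signs, the event has probability at least $1/(32ML^2)$. On it, $\phi_i=1+R/H$ is the largest value of $\phi$, so
$$X\ge4MH\sum_j\alpha_j(\phi_i-\phi_j)\ge2Mm_R.$$
These events are disjoint for different $R$. By Jensen's inequality over the $L$ scales, the left side of (15) is at least
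$$\frac1{32ML}\Big(\frac{MA}{99L}-2A\Big)^2\ge\frac1{32ML}\Big(\frac{MA}{198L}\Big)^2=9A^2.$$

Given $\pi$, the variable $X$ vanishes outside an event of probability $1/2$, on which its mean is $2\bar X$. If $A>v_0$, then $2A\ge\max(v_0,2\bar X)$. In that case $\tilde\varphi(X)$ exceeds the tangent of $\tilde\varphi$ at $2\bar X$ by at least $((X-2A)^+)^2$. By (14) and (15), $\mathbb E\tilde\varphi(X)\ge\mathbb E\tilde\varphi(\hat\nu)$. Since $\mathbb EX=\mathbb E\hat\nu$ by (12), we obtain
$$\mathbb E\varphi(X)\ge\mathbb E\varphi(\hat\nu).\tag{16}$$

**Step 6: Demand prices.** Let $\Delta=\pi_t(i)-\pi_{t+1}(i)$, and let $\Delta^\circ\ge0$ be the same decrement at $o_{it}$. The Lipschitz bound gives $\Delta-\Delta^\circ\le66P_{it}$. By (12),
$$\mathbb E\lambda\le\mathbb E(\Delta-\Delta^\circ)\le\mathbb E(\Delta\wedge66P_{it}).$$
Put $D=(\Pi_{it}-\Pi_{i,t+1})\,(1\wedge66P_{it}/\Delta)$, with $D=0$ if $\Delta=0$. Then $\mathbb ED\ge\mathbb E\lambda$. Since $\Pi_{it}-\Pi_{i,t+1}\le8M\Delta$ and $P_{it}\le2\bar p$, we also have $D\le4K_1\bar p$.

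Let $\mathcal G$ be generated by $\pi$ and $\Pi$. Given $\mathcal G$, independently for each $(i,t)$, set $V=X+4K_1\bar p$ with probability $D/(4K_1\bar p)$, and $V=X$ otherwise. Because $|X|\le K_1\ell_{it}\le K_1\bar p$, this is a price system with factor $5K_1$.

The derivative $\varphi'$ is convex, nondecreasing and nonnegative. Its average over $[X,X+4K_1\bar p]$ is therefore at least $\varphi'(K_1\bar p)\ge\varphi'(3\bar p)$. Also $\nu\le P_{it}+\ell_{it}\le3\bar p$. Using (16),
$$\mathbb E\varphi(\nu)\le\mathbb E\varphi(\hat\nu)+\varphi'(3\bar p)\,\mathbb E\lambda\le\mathbb E\varphi(X)+\varphi'(3\bar p)\,\mathbb ED\le\mathbb E\varphi(V).$$
Lemmas 1 and 2 and (11) give $Z^{\rm R}\le5K_1Z^*(\mathbb M)$, where $K_1=O(\Lambda L^3)$. □

### A.5. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* The policy bounds remain valid because $\mathbb F\subseteq\mathbb M$. Given $\mathbb P\in\mathbb M$, draw the demands from $\mathbb P$ with probability $\theta^2$, and set them equal to their means otherwise. By Minkowski's inequality, this mixture lies in $\mathbb F$. Costs are nonnegative, so $Z^*(\mathbb F)\ge\theta^2Z^*(\mathbb M)$. The same argument applies to the widened supports. □

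*Proposition 1.* Step 1 in each of Appendices A.3 and A.4 applies to every feasible solution, so only the running time needs proof.

Both objectives are convex and Lipschitz, and both feasible sets have polynomial-size linear descriptions. For fixed decisions, each integrand is a convex piecewise linear function of $d$ with polynomially many pieces, found by sorting its breakpoints. Its worst-case expectation is a second-order cone program in the probability and partial mean of each piece. The ellipsoid method (Grötschel et al. 1988) therefore applies once the variables are bounded.

In (3), truncating $\mathbf c$ and $\mathbf g$ to $[0,C]$ does not increase the objective.

In (4), let $Z_0$ be the objective of the all-zero solution, and consider any solution at least as good. Then $\sum_\tau\|\bar{\mathbf r}_\tau\|\le Z_0$, so $\sum_o|\bar y_\tau(o)|\le Z_0$ and $b_{it}\le C+Z_0$. The slacks in the capacity constraint sum to $C$. Hence at $\tau=T$ the vacancies at the leaves $o_e$ fall short of the sizes $z_e$ by at most $C+Z_0$ in total.

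Reaching these leaves takes total route length at least $2\sum_es_ez_e-2\kappa(C+Z_0)$, while at most $\sum_es_ez_e$ is available. Thus $\sum_ez_e\le2\kappa(C+Z_0)$. Finally, $\Phi_{ijt}(x)\ge|x|-\sum_ez_e$ gives $|f_{ijt}|\le\mu_{it}+\sum_ez_e+Z_0$. □

### A.6. Proof of Theorem 3

Take a graph on $[n]$ with a maximum independent set $I$. The regions are $0,1,\dots,n$. Unspecified demands and initial stocks are zero, and all lower bounds on demand are zero.

For the lower bounds we use one distribution with two equally likely scenarios. In the first, the random demand of each vertex in $I$ is twice its mean, and that of every other vertex is zero. In the second, the roles are reversed.

**(a)** All costs equal $1$. Each vertex $v$ starts with $2$ vehicles. Its first-period demand $d_v$ has support $[0,2]$ and $\mu=\sigma=1$. A fraction $1/n$ of its trips goes to each neighbor, and the rest goes to region $0$. Its second-period demand is exactly $1/n$.

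Without repositioning, the cost is
$$\sum_v\Big(\frac1n-2+d_v-\frac1n\sum_{u\sim v}d_u\Big)^+.$$
This is convex, so its maximum is attained on $\{0,2\}^n$. There, a term equals $1/n$ if $d_v=2$ and all neighbors of $v$ have zero demand, and it vanishes otherwise. Such vertices are independent, so $Z^*\le|I|/n$.

In the first scenario, no customer brings a vehicle into $I$ before the last period. Each $v\in I$ starts with $2$ vehicles and faces total demand $2+1/n$. Its lost sales plus the vehicles repositioned into it are at least $1/n$. Thus $Z^*\ge|I|/(2n)$, and (F4) applies.

**(b)** Use the same construction with $T=n+1$, no upper bounds and all $\gamma_{kt}=0$. Vertex $v$ has its random demand in period $v$ and its demand $1/n$ in period $n+1$. Region $0$ starts with $2$ vehicles. In each period $v\le n$, it has round-trip demand with $\mu=\sigma=1$.

The constraint $\gamma_{vv}=0$ forces the two demands of period $v$ to sum to $2$. Hence $d_v\le2$, and region $0$ never runs out without repositioning. The upper bound from (a) still holds. So does the lower bound, with demand $2-d_v$ at region $0$ in period $v$.

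**(c)** Let $M=n^3$, $s_{uv}=M^{\max(u,v)}$, $\bar p_{v1}=M^n$ and $\bar p_{v2}=M^v$. Each vertex $v$ starts with $M^n$ vehicles. Its first-period demand has $\mu=\sigma=M^{-v}$. A fraction $1/n$ of its trips goes to each neighbor of larger index, and the rest goes to region $0$. Its second-period demand is exactly $M^n$.

In the first scenario, each $v\in I$ is short of $2M^{-v}$ vehicles, at unit cost at least $M^v$. Thus $Z^*\ge|I|$.

Now consider the policy that never repositions. Since $(d-x)^+\le d^2/(4x)$ for $x>0$, its expected first-period cost is at most $1$. Put $g_v=M^vw_{v1}$, so that $\mathbb Eg_v^2\le2$. The second-period cost is
$$\sum_v\Big(g_v-\frac1n\sum_{u<v,\ u\sim v}M^{v-u}g_u\Big)^+.$$
Terms with $g_v<1/n$ contribute at most $1$. Terms with $g_v>n$ contribute at most $\sum_v\mathbb Eg_v^2/n\le2$ in expectation. The remaining positive terms form an independent set, because two adjacent ones $u<v$ would give $g_v>M/n^2=n$. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{2n|I|}$ in expectation. Therefore
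$$|I|\le Z^*\le4+\sqrt{2n|I|}.$$
The instance has polynomial size, $N=n+1$ and $\log\kappa=3n\log n$. Both claims follow from (F4). □
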